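\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eb}{{\bar e}}
\newcommand{\eps}{\varepsilon}

\title{A Short Analysis of the Network Simplex Method for the
Budget-Constrained Minimum Cost Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Holzhauser, Krumke, and Thielen that the
network simplex algorithm solves the \emph{budget-constrained minimum cost flow
problem} in $\OO(n^4m^2\CC\UU\BB^2\log(m\CC\UU\BB))$ time. Here, the network has
$n$ nodes and $m$ edges, and $\CC$, $\UU$, and $\BB$ bound the absolute costs,
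the capacities, and the usage fees. We raise the budget by $\frac12$ and give
each node except the root a supply of $\eps=1/(8n^2\BB)$. A single estimate shows
that every pivot then moves at least $\eps$ units of flow and that the final
basis is optimal for the original data. Hence, neither degenerate pivots nor a
rule for the leaving edge have to be analyzed. The proof yields the theorem for
an arbitrary choice of the entering edge and improves the bound by a factor of
$n^2\CC\BB$ under Dantzig's rule.
\end{abstract}

\section{Introduction}

In this paper, we revisit the running time of the network simplex algorithm for
the \emph{budget-constrained minimum cost flow problem}. In this problem, each
unit of flow on an edge incurs a \emph{usage fee} besides its cost, and one seeks
a cheapest flow whose total fee stays within a budget~$B$.

Without the budget, the algorithm is well understood (cf.~\cite{AMO}).
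Cunningham~\cite{Cunningham} showed that it cannot cycle on strongly feasible
bases. Orlin~\cite{Orlin85} and Ahuja and Orlin~\cite{AO} used the equivalence of
this device with a perturbation of the supplies to bound the number of pivots,
and Orlin~\cite{Orlin97} later found a polynomial variant. For general linear
programs, Kitahara and Mizuno~\cite{KM} bound the number of distinct basic
solutions visited by Dantzig's rule. Kukharenko and Sanit\`a~\cite{KS} also bound
the degenerate pivots, but with a rule that is guided by an optimal solution
computed in advance.

Simplex methods for flows with one side constraint go back at least to Glover et
al.~\cite{Glover}; the maximum flow case was treated by
\c{C}al{\i}\c{s}kan~\cite{Caliskan}. Polynomial-time algorithms of a different
type are given in~\cite{HKTa,HKTb}.

The work closest to ours is that of Holzhauser, Krumke, and Thielen~\cite{HKT}.
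Their main result (Theorem~4) is the running time
\begin{equation}\label{eq:old}
  \OO\bigl(n^4m^2\CC\UU\BB^2\log(m\CC\UU\BB)\bigr),
\end{equation}
and we know of no other proof of it. They raise the budget by $\frac12$ and show,
by a case analysis on two overlapping cycles, that a suitable leaving edge
preserves strong feasibility. They then bound the length of a sequence of
degenerate pivots by means of the node potentials, bound the number of
non-degenerate pivots by a second argument, and multiply the two bounds.

We take the shift of the budget from~\cite{HKT} and the perturbation of the
supplies from~\cite{Orlin85,AO}. Our contribution is the observation that, if the
second is much smaller than the first but still of inverse polynomial size, the
two together keep every basic edge away from the integers
(Lemma~\ref{lem:key}). This replaces the leaving edge rule, its case analysis,
and the count of degenerate pivots, and it also undoes the perturbation at the
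end. To obtain~\eqref{eq:old}, it then suffices to divide the range of the
objective function by the least progress of a pivot. The usual geometric
improvement argument (cf.~\cite{AO,HKT,KM}) gives a better bound for Dantzig's
rule.

Sections~\ref{sec:notation} to~\ref{sec:opt} contain the standard description of
the method, with proofs, and Section~\ref{sec:time} contains the analysis.
Section~\ref{sec:strong}, which is not needed for the main theorem, shows that
our pivot bounds also apply to the leaving edge rule of~\cite{HKT}. We use only
elementary linear algebra.

\section{Notation and Definitions}\label{sec:notation}

An instance consists of a directed multigraph $G=(V,E)$ with $n$ nodes and $m$
edges, capacities $u_e\in\mathbb{Z}_{\ge0}$, costs $c_e\in\mathbb{Z}$, usage fees
$b_e\in\mathbb{Z}_{\ge0}$, and a budget $B\in\mathbb{Z}_{\ge0}$. We write
$c(x)=\sum_e c_ex_e$ and $b(x)=\sum_e b_ex_e$. The task is to minimize $c(x)$
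over all real circulations $x$ with $0\le x\le u$ and $b(x)\le B$. Let $\CC$,
$\UU$, and $\BB$ be the largest values of $|c_e|$, $u_e$, and $b_e$,
respectively, each taken to be at least~$1$. Running times count arithmetic
operations and comparisons.

We delete all edges of capacity zero and then all isolated nodes, and assume that
an edge remains. Since no flow has a fee above $m\UU\BB$, we may assume
$B\le m\UU\BB$. As usual, we add an artificial root and a slack variable:
\begin{itemize}
\item a new node $r$ and, for each old node $v$, an edge $(v,r)$ with cost~$0$,
  fee~$0$, and capacity~$1$;
\item a loop $s$ at $r$ with cost~$0$, fee~$\BB$, and capacity $m\UU+1$.
\end{itemize}
No edge leads from $r$ to another node, so every nonnegative circulation vanishes
on the edges $(v,r)$. The loop can absorb any unused part of the budget at no
cost. The instance is therefore equivalent to finding a cheapest circulation in
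the extended network with $0\le x\le u$ and $b(x)=B$.

From now on, $G$, $V$, $E$, $n$, and $m$ refer to the extended network, while
$\CC$, $\UU$, and $\BB$ keep their values. This increases $n$ and $m$ by at most
a constant factor. The graph is now connected, $n\le m$, and
\begin{equation}\label{eq:data}
  u_e\ge1,\qquad 0\le b_e\le\BB,\qquad \sum_{e\in E}u_e\le2m\UU,\qquad
  \sum_{e\in E}|c_e|u_e\le m\CC\UU .
\end{equation}

Let $\eps:=1/(8n^2\BB)$, and let $\delta^+(v)$ and $\delta^-(v)$ be the sets of
edges leaving and entering~$v$. For $t\in\{0,1\}$, we consider the linear program
\begin{equation}\tag{$P_t$}
\begin{aligned}
  \min\quad & c(x)\\
  \text{s.t.}\quad
  & \sum_{e\in\delta^+(v)}x_e-\sum_{e\in\delta^-(v)}x_e=t\eps
    \qquad\text{for all }v\in V\setminus\{r\},\\
  & b(x)=B+t/2,\\
  & 0\le x\le u .
\end{aligned}
\end{equation}
Thus, $P_0$ is the problem to be solved (conservation at $r$ is implied) and
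$P_1$ is the \emph{perturbed problem}. Their equations have the same matrix~$A$,
which consists of $n-1$ node rows and one fee row.

Given a spanning tree $T$ (with directions ignored) and an edge $e\notin T$, let
$C(e)$ be the cycle in $T\cup\{e\}$. Let $\chi^e$ be the circulation that sends
one unit around $C(e)$ in the direction of~$e$; its entries are $\pm1$ on $C(e)$
and $0$ elsewhere. As in~\cite{HKT}, a \emph{basis structure} $(L,T,U,\eb)$ is a
partition of $E$ into sets $L$ and $U$, a spanning tree~$T$, and a single
edge~$\eb$ such that $\beta:=b(\chi^\eb)\ne0$. The edges in $T\cup\{\eb\}$ are
called \emph{basic}. We put $q:=|\beta|$. Since a cycle has at most $n$ edges,
\begin{equation}\label{eq:q}
  1\le q\le n\BB .
\end{equation}

The sets of basic edges are exactly the bases of~$A$. Indeed, on a set of $n$
edges, the node rows have rank $n-1$ if and only if the set has the form
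$T\cup\{\eb\}$ for a spanning tree~$T$. Their kernel is then spanned by
$\chi^\eb$, so the fee row raises the rank to $n$ if and only if
$b(\chi^\eb)\ne0$.

Consequently, a basis structure determines a unique \emph{basic solution} $x^t$
that satisfies the equations of $P_t$, is zero on~$L$, and equals $u$ on~$U$. We
call the structure \emph{feasible for $P_t$} if $0\le x^t\le u$. To compute $x^0$
in $\OO(m)$ time, let $w$ be the sum of $u_e\chi^e$ over all $e\in U$, which is
obtained by routing the excesses caused by $U$ through the tree. Then
\begin{equation}\label{eq:x0}
  x^0=w+\frac{B-b(w)}{\beta}\,\chi^\eb .
\end{equation}
As $w$ is integral, every entry of $x^0$ is an integral multiple of $1/q$.

\section{Network Simplex Pivots}\label{sec:pivots}

For a basis structure and an edge $e\in L\cup U$, we define a direction and its
\emph{reduced cost} by
\[
  \theta^e:=\chi^e-\frac{b(\chi^e)}{\beta}\,\chi^\eb,\qquad d_e:=c(\theta^e).
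\]
We have $A\theta^e=0$, and $\theta^e$ is $1$ on $e$ and $0$ on all other edges of
$L\cup U$. The edge $e$ is \emph{eligible} if $e\in L$ and $d_e<0$, or if
$e\in U$ and $d_e>0$. Note that eligibility does not depend on~$t$. Since
$\beta d_e$ is an integer, \eqref{eq:q} gives
\begin{equation}\label{eq:d}
  |d_e|\ge\frac1{n\BB}\qquad\text{for every eligible edge }e .
\end{equation}

A \emph{pivot} starts from a basis structure that is feasible for $P_1$ and picks
an eligible \emph{entering edge}~$e$. \emph{Dantzig's rule} picks one with
largest $|d_e|$. The flow $x^1$ is replaced by $x^1+\delta\theta^e$ if $e\in L$
and by $x^1-\delta\theta^e$ if $e\in U$, where $\delta\ge0$ is as large as the
bounds $0\le x\le u$ permit. This lowers the cost by $\delta|d_e|$. Any edge $f$
whose bound prevents a further increase of $\delta$ is taken as the
\emph{leaving edge} and is put into $L$ or $U$, according to that bound. If
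$f\ne e$, the edge $e$ becomes basic in its place.

\begin{lemma}\label{lem:pivot}
A pivot yields a basis structure that is feasible for $P_1$ and whose basic
solution is the new flow. It takes $\OO(m)$ time, including the computation of
all reduced costs.
\end{lemma}

\begin{proof}
If $f=e$, the basic edges do not change. Otherwise, $A\theta^e=0$ expresses
column $e$ of $A$ in terms of the basic columns, with coefficient
$-\theta^e_f\ne0$ at~$f$. Exchanging $f$ for $e$ thus gives a basis of $A$ again,
and a graph search splits it into a spanning tree and one further edge. The new
flow is feasible for $P_1$ and has the prescribed values on the non-basic edges,
so it is the basic solution.

Let $\pi_v$ and $\mu_v$ be the cost and the fee of sending one unit from $v$ to
$r$ through~$T$. These potentials are found by one traversal of the tree. For
$e=(v,v')\notin T$, we have $c(\chi^e)=c_e-\pi_v+\pi_{v'}$ and
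$b(\chi^e)=b_e-\mu_v+\mu_{v'}$, so each $d_e$ takes constant time. The direction
$\theta^e$, the step $\delta$, and the edge $f$ are found by scanning two cycles.
\end{proof}

\section{Optimality Conditions}\label{sec:opt}

The eligible edges bound the distance from the optimum in both problems.

\begin{lemma}\label{lem:gap}
Let $t\in\{0,1\}$. For every basis structure and every feasible solution $x$
of~$P_t$,
\[
  c(x^t)-c(x)\le\sum_{e\text{ eligible}}|d_e|\,u_e .
\]
In particular, if the structure is feasible for $P_t$ and no edge is eligible,
then $x^t$ is optimal for~$P_t$.
\end{lemma}

\begin{proof}
The vectors $x^t-x$ and $\sum_{e\in L\cup U}(x^t_e-x_e)\theta^e$ lie in the
kernel of $A$ and agree on $L\cup U$. They are equal because the basic columns
are independent. Hence, $c(x^t)-c(x)=\sum_{e\in L\cup U}(x^t_e-x_e)d_e$. The term
of an edge $e$ is at most $|d_e|u_e$, and it is at most $0$ unless $e$ is
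eligible.
\end{proof}

\section{Termination and Running Time}\label{sec:time}

The whole analysis rests on the following lemma. By~\eqref{eq:x0}, the
unperturbed flow lies on a grid of width~$1/q$. We show that the perturbation
moves each basic edge off its grid point, but not as far as the next one.

\begin{lemma}\label{lem:key}
For every basis structure and every basic edge $f$,
\begin{equation}\label{eq:key}
  \eps\le|x^1_f-x^0_f|\le\frac1q-\eps .
\end{equation}
Consequently,
\begin{enumerate}
\item[(a)] $x^1_f$ has distance at least $\eps$ from every integer, and
\item[(b)] if the structure is feasible for $P_1$, it is feasible for $P_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be the flow that sends one unit from every node $v\ne r$ to $r$
through~$T$. For $f\in T$, the value $|y_f|$ is the number of nodes that $f$
separates from $r$ in~$T$. Thus, $1\le|y_f|\le n$ on $T$, $y=0$ elsewhere, and
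$|b(y)|\le n^2\BB$. The difference $z:=x^1-x^0$ is given by
\begin{equation}\label{eq:z}
  z=\eps y+\frac{\frac12-\eps\,b(y)}{\beta}\,\chi^\eb ,
\end{equation}
since the right-hand side vanishes on $L\cup U$, has net outflow $\eps$ at each
$v\ne r$, and has fee~$\frac12$. By~\eqref{eq:q} and the choice of~$\eps$, both
$\eps q|y_f|$ and $\eps|b(y)|$ are at most $\eps n^2\BB=\frac18$.

If the basic edge $f$ is not on $C(\eb)$, then $f\in T$ and $z_f=\eps y_f$, so
$q\eps\le q|z_f|\le\frac18$. If $f$ is on $C(\eb)$, then $\chi^\eb_f=\pm1$ and
\begin{equation}\label{eq:cycle}
  \bigl|\beta z_f-\tfrac12\chi^\eb_f\bigr|\le\eps q|y_f|+\eps|b(y)|\le\tfrac14 ,
\end{equation}
so $\frac14\le q|z_f|\le\frac34$. As $q\eps\le\frac18$, we get
$q\eps\le q|z_f|\le1-q\eps$ in both cases, which is~\eqref{eq:key}.

By~\eqref{eq:key}, the value $x^1_f$ lies between two consecutive multiples
of~$1/q$, one of which is $x^0_f$, and has distance at least $\eps$ from both.
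All integers are multiples of~$1/q$, which gives~(a). In particular, $0$ and
$u_f$ are such multiples. So if $x^1_f\in[0,u_f]$, then both neighbors of $x^1_f$
on the grid lie in $[0,u_f]$. Since $x^0=x^1$ on $L\cup U$, this gives~(b).
\end{proof}

Part~(a) bounds the progress of each pivot from below, and hence their number
from above.

\begin{lemma}\label{lem:count}
Every sequence of pivots has length at most $8n^3m\CC\UU\BB^2$. Under Dantzig's
rule, its length is at most $1+16n^2m\UU\BB\ln(8n^3m\CC\UU\BB^2)$.
\end{lemma}

\begin{proof}
Before a pivot, the flow on the entering edge $e$ is one of the integers $0$
and~$u_e$, and the pivot changes it by~$\delta$. Either $e$ is basic afterwards,
and $\delta\ge\eps$ by Lemma~\ref{lem:key}(a), or $e$ moves to its other bound,
and $\delta=u_e\ge1$. By~\eqref{eq:d}, the cost therefore drops by at least
\[
  \eps|d_e|\ge\gamma:=\frac1{8n^3\BB^2}.
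\]
By~\eqref{eq:data}, the costs of any two feasible flows differ by at most
$m\CC\UU$. This proves the first bound.

For the second, let $g_k$ be the cost after $k$ pivots minus the optimal value
of~$P_1$. If Dantzig's rule picks $e$ in pivot $k+1$, Lemma~\ref{lem:gap}
and~\eqref{eq:data} give $g_k\le2m\UU|d_e|$. Thus,
\[
  g_{k+1}\le g_k-\eps|d_e|\le(1-\alpha)g_k,\qquad\text{where }
  \alpha:=\frac{\eps}{2m\UU}=\frac1{16n^2m\UU\BB}.
\]
Pivot $k+1$ can only occur if $\gamma\le g_k\le m\CC\UU\exp(-\alpha k)$, which
requires $k\le\alpha^{-1}\ln(m\CC\UU/\gamma)$.
\end{proof}

The main theorem follows.

\begin{theorem}\label{thm:main}
The network simplex algorithm solves the budget-constrained minimum cost flow
problem
\begin{itemize}
\item in $\OO(n^3m^2\CC\UU\BB^2)$ time with any rule that picks an eligible edge
  in $\OO(m)$ time, and
\item in $\OO(n^2m^2\UU\BB\log(m\CC\UU\BB))$ time with Dantzig's rule.
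\end{itemize}
In either case, it runs in $\OO(n^4m^2\CC\UU\BB^2\log(m\CC\UU\BB))$ time.
\end{theorem}

\begin{proof}
Let $T$ consist of the artificial edges $(v,r)$, let $\eb=s$ and $U=\emptyset$,
and let $L$ contain the original edges. This is a basis structure with
$\beta=\BB$. Its basic solution $x^1$ is $\eps\le1$ on the edges of $T$ and
$(B+\frac12)/\BB\le u_s$ on the loop, so it is feasible for~$P_1$.

Starting from this structure, we pivot until no edge is eligible. By
Lemmas~\ref{lem:pivot} and~\ref{lem:count} and since $n\le m$, this takes the
stated time. The final structure is feasible for $P_0$ by
Lemma~\ref{lem:key}(b). Since it has no eligible edge, its basic solution $x^0$
is optimal for $P_0$ by Lemma~\ref{lem:gap}. We compute $x^0$ from~\eqref{eq:x0}
and return its restriction to the original edges.
\end{proof}

The perturbation does not lead to long numbers. By~\eqref{eq:x0}
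and~\eqref{eq:z}, all flow values are multiples of $\eps/q$, so the algorithm
works with rationals of $\OO(\log(m\CC\UU\BB))$ bits.

\section{Strongly Feasible Basis Structures}\label{sec:strong}

The implementation in~\cite{HKT} uses the budget $B+\frac12$ but no supplies. Its
basic solution is therefore $\hat x:=x^0+\chi^\eb/(2\beta)$. It maintains a
\emph{strongly feasible} basis structure. This means that $0\le\hat x\le u$, that
$\hat x_f<u_f$ for each tree edge $f$ pointing towards~$r$, and that
$\hat x_f>0$ for each tree edge $f$ pointing away from~$r$. The following
statement extends the known equivalence for ordinary flows~\cite{Orlin85,AO}.

\begin{proposition}
A basis structure is strongly feasible if and only if it is feasible for~$P_1$.
\end{proposition}

\begin{proof}
The flows $\hat x$ and $x^1$ agree on $L\cup U$. If $f$ is on $C(\eb)$, then
$\hat x_f$ lies midway between two consecutive multiples of $1/q$, and
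$|x^1_f-\hat x_f|\le1/(4q)$ by~\eqref{eq:cycle}. So either both values lie in
$(0,u_f)$ or neither lies in $[0,u_f]$. For any other tree edge~$f$, the value
$\hat x_f$ is an integer by~\eqref{eq:x0}, and $x^1_f=\hat x_f+\eps y_f$ with
$0<\eps|y_f|<1$. Here, $y_f>0$ exactly if $f$ points towards~$r$. Hence,
$x^1_f\in[0,u_f]$ is equivalent to $0\le\hat x_f<u_f$ if $f$ points towards~$r$,
and to $0<\hat x_f\le u_f$ otherwise.
\end{proof}

Now consider a step in which an eligible edge $e$ enters and strong feasibility
is preserved. The basic solutions of $P_1$ before and after the step are both
feasible, they differ by a multiple of $\theta^e$, and the leaving edge has moved
to a bound. The step is thus a pivot in the sense of Section~\ref{sec:pivots}. On
every connected network satisfying~\eqref{eq:data}, Lemma~\ref{lem:count}
therefore bounds the number of all steps, degenerate or not, that are made with
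the leaving edge rule of~\cite{HKT}.

\section{Conclusion and Future Work}

We derived the pseudo-polynomial running time of the network simplex algorithm
for the budget-constrained minimum cost flow problem from one estimate on a
perturbed right-hand side. The argument does not depend on how the entering edge
is chosen. With Dantzig's rule, it saves a factor of $n^2\CC\BB$
over~\eqref{eq:old} and makes the dependence on the costs logarithmic.

The bounds remain pseudo-polynomial in $\UU$ and $\BB$. It would be interesting
to know whether the polynomial pivoting rule of~\cite{Orlin97} has a counterpart
in the presence of a budget.

\end{document}
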